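# The Joint Range of Two Variable-Length Resolvabilities for Mixed Sources over Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yagi and Han defined two variable-length $\delta$-resolvabilities for a mixed source at the input of a channel. The first asks for an approximation of the mixed output, and the second for approximations of the component outputs. They proved that the two agree for the identity channel and left other channels open. We settle the question for every discrete memoryless channel with finite alphabets and every $\delta\in[0,1)$. Let the source range over all finite or countable mixtures of general sources. The closure of the set of pairs of resolvabilities is then $1-\delta$ times the convex hull of the pairs of mutual informations $(I(P'),I(P))$, where $P'$ and $P$ induce the same output distribution and $I(P')\le I(P)$. This gives a single-letter formula for the worst-case gap. In particular, the two resolvabilities agree for all such sources if and only if the output distribution determines the mutual information. Finitely many equally weighted components suffice to approach every point of the region. For $\delta=0$, two components with suitable weights suffice.

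## I. Introduction

Variable-length channel resolvability [2] measures the average number of uniform random symbols needed at a channel input to reproduce a target output within variational distance $\delta$. For mixed sources, Yagi and Han [1] compared this quantity, $S_{\rm v}$, with a variant $S_{\rm v}^\dagger$ in which each component has its own encoder and the distances are averaged. They showed that $S_{\rm v}\le S_{\rm v}^\dagger$, with equality for the identity channel, and derived their single-letter formula from this equality. Whether equality holds for other channels was left open [1, Sect. III-B].

The closest earlier results treat a single target. Han and Verdú [4] showed that output approximation preserves the information spectrum on a discrete memoryless channel (DMC) of full rank. Without full rank, inputs with the same output may carry different amounts of information [3, Example 1]. For a memoryless source, the fixed-length resolvability is the least of these amounts (Watanabe and Hayashi [5]), and the variable-length case is treated in [6]. The general formulas of [1], [2], [7] are optimizations over $n$-letter inputs and do not evaluate the gap.

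In this paper, we determine up to closure all pairs $(S_{\rm v},S_{\rm v}^\dagger)$ that countable mixtures can produce on a given finite-alphabet DMC. As in [1], the components are general sources and need not be stationary. The converse part extends the equality of [1] to a family of inequalities valid for every DMC. The direct part constructs mixed sources showing that none of these inequalities can be improved.

## II. Two Problems of Variable-Length Channel Resolvability

Throughout, $\mathcal X$ and $\mathcal Y$ are finite, and $W^n$ is the $n$-fold extension of a DMC $W:\mathcal X\to\mathcal Y$. Rates are in nats, and $d(P,P')=\frac12\|P-P'\|_1$.

A *general source* is any sequence of distributions on $\mathcal X^n$, $n\ge1$. A *mixed source* consists of general sources $\{X_i^n\}_{n\ge1}$, indexed by a finite or countable set $\Theta$, and weights $\alpha_i>0$ that sum to one and do not depend on $n$. We put $P_{X^n}=\sum_i\alpha_iP_{X_i^n}$. The outputs due to $X^n$ and $X_i^n$ are $Y^n$ and $Y_i^n$. Approximating inputs are written $V^n,V_i^n$, and their outputs $Z^n,Z_i^n$.

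A *variable-length uniform random number* has a random length $L$ and, given $L$, is uniform on $\{1,\dots,K\}^L$.

**Definition 1 ([1], [2]).** Let $\delta\in[0,1)$. Inputs $\{V_i^n\}$ are *$\delta$-admissible* if
$$\limsup_{n\to\infty}\sum_i\alpha_i\,d(P_{Y_i^n},P_{Z_i^n})\le\delta .$$
Consider $\delta$-admissible inputs in which each $V_i^n$ is a function of a variable-length uniform random number of length $L_n^{(i)}$. The infimum of $\limsup_n\frac{\ln K}{n}\sum_i\alpha_i\mathbb E[L_n^{(i)}]$ over all such choices is denoted by $S_{\rm v}^\dagger(\delta)$. The same quantity, with $\{X^n\}$ regarded as a single component, is denoted by $S_{\rm v}(\delta)$. □

We use the following results. The limit of smooth entropies in [1, Theorem 2] takes the form (1) by a diagonal argument.

**Theorem 1 ([1, Theorem 2 and Remark 1]).** For any mixed source, $S_{\rm v}(\delta)\le S_{\rm v}^\dagger(\delta)$ and
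$$S_{\rm v}^\dagger(\delta)=\inf\ \limsup_{n\to\infty}\frac1n\sum_i\alpha_iH(V_i^n),\tag{1}$$
where the infimum is over all $\delta$-admissible inputs. With a single component, (1) gives $S_{\rm v}(\delta)$. □

## III. Joint Range for Discrete Memoryless Channels

### A. Definitions

Let $W_x=W(\cdot|x)$ be the rows of $W$, let $\mathcal Q$ be their convex hull, and let $C$ be the capacity. Put $h(x)=H(W_x)$, and $h(\boldsymbol x)=\sum_th(x_t)$ for a word $\boldsymbol x$. The mutual information of an input distribution $P$ is
$$I(P)=H(PW)-\mathbb E_P[h].$$
For a scalar or vector function $u$ on $\mathcal Y$, put $Wu(x)=\sum_yW(y|x)u(y)$. Note that $\mathbb E_P[Wu]$ depends only on the output distribution $PW$.

For $Q\in\mathcal Q$, define
$$\mathcal F(Q)=\{P:PW=Q\},\qquad I_-(Q)=\min_{P\in\mathcal F(Q)}I(P),\qquad I_+(Q)=\max_{P\in\mathcal F(Q)}I(P).$$
We use the same notation for extensions of $W$. If $Q_1,Q_2$ are output distributions of two extensions, then
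$$I_\pm(Q_1\times Q_2)=I_\pm(Q_1)+I_\pm(Q_2).\tag{2}$$
Indeed, $\mathbb E[h]$ depends only on the two input marginals, which range freely over $\mathcal F(Q_1)$ and $\mathcal F(Q_2)$.

**Definition 2.** Set
$$\mathcal R(W)=\operatorname{conv}\{(I(P'),I(P)):\ P'W=PW,\ I(P')\le I(P)\},$$
$$\Gamma_\lambda=\max_{Q\in\mathcal Q}\,\{I_+(Q)-\lambda I_-(Q)\}\qquad(\lambda\ge0).$$
□

The region $\mathcal R(W)$ is compact, lies in the triangle $0\le R\le R^\dagger\le C$, and contains the segment from $(0,0)$ to $(C,C)$. Its upper boundary is concave and largest at $R=C$, hence nondecreasing. Therefore
$$\mathcal R(W)=\{(R,R^\dagger):\ 0\le R\le R^\dagger\le\lambda R+\Gamma_\lambda\ \text{ for all }\lambda\ge0\}.\tag{3}$$

### B. Theorems

**Theorem 2.** For any DMC $W$ with finite alphabets and any $\delta\in[0,1)$,
$$\operatorname{cl}\bigl\{(S_{\rm v}(\delta),S_{\rm v}^\dagger(\delta)):\ \text{all mixed sources}\bigr\}=(1-\delta)\,\mathcal R(W).$$
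The closure is unchanged if only finite mixtures with equal weights are allowed. For $\delta=0$, it is also unchanged if only mixtures of two components, with arbitrary weights, are allowed.

(*Proof*) See Sect. IV. □

**Corollary 1.** The supremum of $S_{\rm v}^\dagger(\delta)-S_{\rm v}(\delta)$ over all mixed sources is
$$(1-\delta)\Gamma_1=(1-\delta)\max_{PW=P'W}\{I(P)-I(P')\}.$$
Thus $S_{\rm v}(\delta)=S_{\rm v}^\dagger(\delta)$ for all mixed sources if and only if $h=Wu$ for some $u:\mathcal Y\to\mathbb R$.

(*Proof*) The formula follows from Theorem 2. Every vector $e$ with $eW=0$ is a multiple of a difference of two distributions with the same output. Hence $\Gamma_1=0$ exactly when $h$ is orthogonal to all such $e$, that is, when $h$ lies in the column space of $W$. □

The condition holds if the rows are linearly independent. It also holds, whatever the rank, if all rows have the same entropy.

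**Corollary 2.** There is a finite $\lambda$ with $S_{\rm v}^\dagger(\delta)\le\lambda S_{\rm v}(\delta)$ for all mixed sources if and only if every row of $W$ is a vertex of $\mathcal Q$.

(*Proof*) By Theorem 2, the inequality is equivalent to $I_+\le\lambda I_-$ on $\mathcal Q$. If $W_x$ is not a vertex, then $I_-(W_x)=0<I_+(W_x)$.

Now suppose all rows are vertices, and merge equal rows. Let $x_0$ be a most likely letter of $P'$, and put $t=1-P'(x_0)$. At most one row is closer to $P'W$ than half the minimum distance between rows. Pinsker's inequality therefore gives $I(P')\ge ct$ with $c=c(W)>0$.

Choose $u$ with $Wu(x_0)=0$ and $Wu\ge1$ elsewhere. If $PW=P'W$, then $1-P(x_0)\le\mathbb E_{P'}[Wu]=O(t)$. Hence $I(P)-I(P')=\mathbb E_{P'}[h]-\mathbb E_P[h]=O(t)=O(I(P'))$. □

**Example 1.** The channel of [3, Example 1] has rows $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$. Here $\mathcal R(W)$ is the whole triangle $0\le R\le R^\dagger\le\ln2$.

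Next, let the four rows be uniform on $\{1,2\}$, $\{3,4\}$, $\{1\}$ and $\{2,3,4\}$. Up to scale, their only linear relation is $\frac12W_1+\frac12W_2=\frac14W_3+\frac34W_4$. The worst-case gap is $(1-\delta)(\frac34\ln3-\ln2)$, while the ratio of the two resolvabilities is bounded. □

**Remark 1.** The restriction to countable $\Theta$ matters. A memoryless source is a mixture of its deterministic sample paths, and for this mixture $S_{\rm v}^\dagger(\delta)=0$. So even for the identity channel, the equality does not extend to arbitrary probability spaces $\Theta$, contrary to [1, Remark 3]. □

## IV. Proof of Theorem 2

### A. Converse Part

For random variables, we write $\xi\lesssim\xi'$ if $\mathbb E[(\xi-\xi')^+]=O(\sqrt n)$ with a constant depending only on $W$. We write $\xi\simeq\xi'$ if this holds in both directions. A sum of $n$ martingale differences with bounded second moments is $\simeq0$.

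Every distribution $q$ on $\mathcal Y$ satisfies $\sum_yq(y)\ln^2q(y)\le|\mathcal Y|$. Hence any input $V^n$ with output $Z^n$ satisfies
$$-\ln W^n(Z^n|V^n)\simeq h(V^n).\tag{4}$$
The subscript $t$ will denote a position in a word.

The first lemma is an entropy form of the converse argument in [5], [7].

**Lemma 1.** Let $Z^n$ be the output due to $V^n$. Let $Y^n$ be any random word on the same probability space, and let $\mathcal E\subset\{Y^n=Z^n\}$ be an event. Then
$$H(V^n)\ge\mathbb E\bigl[\mathbf 1_{\mathcal E}\bigl(-\ln P_{Y^n}(Y^n)-h(V^n)\bigr)\bigr]-O(\sqrt n).$$

(*Proof*) We have $-\ln P_{V^n}(V^n)\ge0$ and $P_{Z^n}(Z^n)\ge P_{V^n}(V^n)W^n(Z^n|V^n)$. Thus
$$H(V^n)\ge\mathbb E\bigl[\mathbf 1_{\mathcal E}\bigl(\ln W^n(Z^n|V^n)-\ln P_{Z^n}(Y^n)\bigr)\bigr].$$
Now use (4) and
$$\mathbb E\Bigl[\mathbf 1_{\mathcal E}\ln\frac{P_{Z^n}(Y^n)}{P_{Y^n}(Y^n)}\Bigr]\le\mathbb E\Bigl[\frac{P_{Z^n}(Y^n)}{P_{Y^n}(Y^n)}\Bigr]\le1.$$
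□

For a mixed source, define
$$\imath=\ln\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)},\qquad D(\boldsymbol x)=\mathbb E[\imath\mid X^n=\boldsymbol x]\ge0.$$
The next lemma combines spectrum slicing, as used in [2], with the random-coding estimate of [3], [8]. For channels without zero entries, its variance bound appears in [9].

**Lemma 2.** It holds that $\mathbb E[(\imath-D(X^n))^2]=O(n)$. Moreover, for any $\pi:\mathcal X^n\to[0,1]$ there are inputs $\{V_i^n\}$ with
$$\sum_i\alpha_id(P_{Y_i^n},P_{Z_i^n})\le1-\mathbb E[\pi(X^n)]+O(n^{-1/3}),$$
$$\sum_i\alpha_iH(V_i^n)\le\mathbb E[\pi(X^n)D(X^n)]+O(n^{2/3}).$$

(*Proof*) The Efron–Stein inequality [10, Theorem 3.1] states that a function $\xi$ of independent variables satisfies $\operatorname{Var}\xi\le\sum_t\mathbb E[(\xi-\xi_t)^2]$ whenever $\xi_t$ is a function of all variables but the $t$-th. Apply it to $\imath$ given $X^n$, taking for $\xi_t$ the same log-ratio with $Y_t$ deleted. The difference is
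$$\ln W(Y_t|X_t)-\ln P_{Y_t|Y_{-t}}(Y_t|Y_{-t}),$$
where $Y_{-t}$ denotes the other letters. After averaging over $X^n$, both terms have second moment at most $|\mathcal Y|$. This proves the first claim.

Let $\Delta=n^{2/3}$. For each $i$ and each integer $l\ge0$, restrict the measure $\pi P_{X_i^n}$ to $\{\boldsymbol x:\lceil D(\boldsymbol x)/\Delta\rceil=l\}$. Write the restriction as $p_{il}\mu_{il}$, where $\mu_{il}$ is a distribution. Draw $\lceil e^{(l+2)\Delta}\rceil$ codewords independently from $\mu_{il}$.

Split $W^n(\boldsymbol y|\boldsymbol x)$ into the part where it is at most $e^{(l+1)\Delta}P_{Y^n}(\boldsymbol y)$ and the remainder. Let $\varepsilon_{il}$ be the mass of the remainder under $\mu_{il}$. At each $\boldsymbol y$, the codebook average of the first part has variance at most
$$e^{-\Delta}P_{Y^n}(\boldsymbol y)\,(\mu_{il}W^n)(\boldsymbol y).$$
By the Cauchy–Schwarz inequality, some codebook has output within distance $\varepsilon_{il}+e^{-\Delta/2}$ of $\mu_{il}W^n$. By the first claim,
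$$\sum_{i,l}\alpha_ip_{il}\varepsilon_{il}\le\Pr\{\imath>D(X^n)+\Delta\}=O(n^{-1/3}).$$

With probability $p_{il}$, let $V_i^n$ be a uniformly chosen word of codebook $(i,l)$. With the remaining probability, let it be a fixed word. The distance bound follows.

To bound the entropy of the choice of codebook, compare it with the distribution giving mass $2^{-l-2}$ to $l$ and $1/2$ to the fixed word. This gives
$$H(V_i^n)\le2+\sum_lp_{il}(l+2)(\Delta+1).$$
The entropy bound follows because $l\le D(\boldsymbol x)/\Delta+1$ on the $l$-th slice and $\mathbb E[D(X^n)]\le nC$. □

By (3) and Theorem 1, the converse part amounts to
$$S_{\rm v}^\dagger(\delta)\le\lambda S_{\rm v}(\delta)+(1-\delta)\Gamma_\lambda\qquad(\lambda\ge0).\tag{5}$$

Linear programming duality gives, for each $Q\in\mathcal Q$, functions $u_Q^\pm$ on $\mathcal Y$ with
$$Wu_Q^+\le h\le Wu_Q^-,\qquad H(Q)-\mathbb E_Q[u_Q^\pm]=I_\pm(Q).\tag{6}$$
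The dual feasible polyhedra do not depend on $Q$ and have finitely many faces. We may therefore choose all the $u_Q^\pm$ from one finite set.

Let $Q_t=Q_t(y_1,\dots,y_{t-1})$ be the conditional distribution of $Y_t$ given the preceding output letters. It belongs to $\mathcal Q$ because the channel is memoryless. On histories of probability zero, let $Q_t$ be any element of $\mathcal Q$. Define functions on $\mathcal Y^n$ by
$$A_\pm(\boldsymbol y)=\sum_tI_\pm(Q_t),\qquad U_\pm(\boldsymbol y)=\sum_tu_{Q_t}^\pm(y_t).$$
Given the preceding letters, $-\ln Q_t(Y_t)-u_{Q_t}^\pm(Y_t)$ has mean $I_\pm(Q_t)$. Hence
$$-\ln P_{Y^n}(Y^n)-U_\pm(Y^n)\simeq A_\pm(Y^n).\tag{7}$$

Now take any input $V^n$ with output $Z^n$, and evaluate the same functions $Q_t$ along $Z^n$. Given $V^n$ and $Z_1,\dots,Z_{t-1}$, the term $u_{Q_t}^\pm(Z_t)$ has mean $Wu_{Q_t}^\pm(V_t)$. So (6) yields
$$U_+(Z^n)\lesssim h(V^n)\lesssim U_-(Z^n).\tag{8}$$
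Apply (4) and (8) to the input $X^n$. Together with Lemma 2 and (7), they give
$$D(X^n)\simeq\imath\simeq-\ln P_{Y^n}(Y^n)-h(X^n)\lesssim A_+(Y^n).\tag{9}$$

Suppose that $\limsup_nd(P_{Y^n},P_{Z^n})\le\delta$. Couple $Y^n$ and $Z^n$ maximally, and draw each input from its conditional distribution given its output. Using an extra coin, choose $\mathcal E\subset\{Y^n=Z^n\}$ with $\Pr(\mathcal E)\to1-\delta$. On $\mathcal E$ we have $U_-(Z^n)=U_-(Y^n)$, so Lemma 1, (8) and (7) imply
$$H(V^n)\ge\mathbb E[\mathbf 1_{\mathcal E}A_-(Y^n)]-O(\sqrt n).\tag{10}$$

Put $\pi(\boldsymbol x)=\Pr(\mathcal E\mid X^n=\boldsymbol x)$. Since $A_+\le\lambda A_-+n\Gamma_\lambda$ pointwise, (9) and (10) give, for fixed $\lambda$,
$$\mathbb E[\pi(X^n)D(X^n)]=\mathbb E[\mathbf 1_{\mathcal E}D(X^n)]\le\lambda H(V^n)+n\Gamma_\lambda\Pr(\mathcal E)+O(\sqrt n).$$
The inputs that Lemma 2 provides for this $\pi$ are $\delta$-admissible. Taking the infimum over $\{V^n\}$ and using (1) proves (5). □

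**Remark 2.** Suppose that $X^n$ is i.i.d. with output distribution $Q$. Then, for any decomposition into components,
$$S_{\rm v}(\delta)=(1-\delta)I_-(Q),\qquad S_{\rm v}^\dagger(\delta)\le(1-\delta)I_+(Q).\tag{11}$$
The equality is the memoryless case studied in [6]. Its lower bound is (10) with $A_-(Y^n)=nI_-(Q)$. Both upper bounds follow from Lemma 2 with $\pi\equiv1-\delta$. For $S_{\rm v}$, apply that lemma to an i.i.d. input attaining $I_-(Q)$. □

### B. Direct Part

We first show that a suitable decomposition forces the approximating inputs to minimize the conditional variance of a prescribed output statistic. We then construct a statistic on a long block for which every minimizer has nearly maximal mutual information.

For a function $f$ from $\mathcal Y$ to a Euclidean space, put
$$\sigma(P)=\sum_{x,y}P(x)W(y|x)\,|f(y)-Wf(x)|^2=\mathbb E_{PW}|f|^2-\mathbb E_P|Wf|^2.$$
Let $\mathcal F(Q,f)$ be the set of minimizers of $\sigma$ on $\mathcal F(Q)$. Equivalently, these are the maximizers of $\mathbb E_P|Wf|^2$. Define
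$$I_f(Q)=\min_{P\in\mathcal F(Q,f)}I(P).$$

**Lemma 3.** Let $P\in\mathcal F(Q,f)$ and $\varepsilon>0$. The i.i.d. source with distribution $P$ can be written as

1. a finite mixture with equal weights such that $S_{\rm v}^\dagger(\delta)\ge(1-\delta)I_f(Q)-\varepsilon$ for all $\delta\in[0,1)$;
2. a mixture of two components such that $S_{\rm v}^\dagger(0)\ge I_f(Q)-\varepsilon$.

(*Proof*) Subtracting a constant, assume $\mathbb E_Q[f]=0$. Fix $\gamma\in(0,1)$. By compactness, there is $\eta\in(0,1)$ such that
$$d(P'W,Q)\le\eta,\quad\sigma(P')\le\sigma(P)+4\eta\quad\Longrightarrow\quad H(Q)-\mathbb E_{P'}[h]\ge I_f(Q)-\gamma.\tag{12}$$

The components will be the conditional distributions of $X^n$ given a label $J$. The label is a randomized function of $X^n$ with finitely many values, and its distribution does not depend on $n$.

Given $\delta$-admissible inputs, couple $Y_i^n$ and $Z_i^n$ maximally on each event $\{J=i\}$. Put $V^n=V_J^n$ and $Z^n=Z_J^n$, so that $\liminf_n\Pr\{Y^n=Z^n\}\ge1-\delta$. Let $T$ be the type of $V^n$, and set
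$$\beta=\limsup_{n\to\infty}\Pr\{Y^n=Z^n,\ \sigma(T)>\sigma(P)+4\eta\}.$$
With probability tending to one, the type of $Z^n$ is within $\eta/2$ of $TW$, and the type of $Y^n$ is within $\eta/2$ of $Q$. Apply Lemma 1 to the event that $Y^n=Z^n$ and $T$ satisfies the hypotheses of (12). Since $-\ln Q^n(Y^n)\simeq nH(Q)$ and $H(V^n)\le\sum_i\alpha_iH(V_i^n)+\ln|\Theta|$, we obtain
$$\liminf_{n\to\infty}\frac1n\sum_i\alpha_iH(V_i^n)\ge(1-\delta-\beta)I_f(Q)-\gamma.$$
It remains to choose $J$ so that $\beta\le4\gamma$ for all admissible inputs.

*1) Equal weights:* Take $m$ disjoint segments of $s=\lfloor n/m\rfloor$ positions each. Let $F(\boldsymbol y)$ be the vector whose $j$-th block is $s^{-1/2}\sum_tf(y_t)$, summed over the $j$-th segment. Define $G(\boldsymbol x)$ in the same way from $Wf$.

Fix a vector $c$ and an input word $\boldsymbol x$ of type $P'$. At the output, $F-c=a+\xi$, where $a=G(\boldsymbol x)-c$. The noise $\xi$ has $m$ independent centered blocks, whose fourth moments are bounded in terms of $f$ alone. Thus $|F-c|^2$ has mean $|a|^2+m\sigma(P')+o(1)$ and variance $O(|a|^2+m)$. By Chebyshev's inequality, we can fix $m\ge2/\eta$ so that, for all large $n$ and all $\boldsymbol x,c$,
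$$\Bigl|\,|F-c|^2-|a|^2-m\sigma(P')\Bigr|\le\eta\,(|a|^2+m)\tag{13}$$
with probability at least $1-\gamma$.

Since $\mathbb E|G(X^n)|^2\le m\max|f|^2$, a fixed ball contains $G(X^n)$ with probability at least $1-\gamma$ for every $n\ge m$. Partition the ball into $k_0$ cells of diameter at most one, and count its complement as one more cell. Assign to the cells consecutive subintervals of $[0,1]$ whose lengths are the cell probabilities. Draw $\omega$ uniformly from the subinterval of the cell containing $G(X^n)$, and put
$$J=\lceil k\omega\rceil,\qquad k=\lceil k_0/\gamma\rceil.$$
Then $J$ is uniform on $\{1,\dots,k\}$. (For $n<m$, take an independent uniform label.) All but $k_0$ values of $J$ determine the cell. Hence there are points $c_1,\dots,c_k$ with
$$\Pr\{|G(X^n)-c_J|>1\}\le2\gamma.$$

Apply (13) with $c=c_J$, once given $(J,X^n)$ and once given $(J,V^n)$. The type of $X^n$ tends to $P$. So, outside an event of probability at most $4\gamma+o(1)$,
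$$|F(Y^n)-c_J|^2\le m(\sigma(P)+3\eta),\qquad|F(Z^n)-c_J|^2\ge m(\sigma(T)-\eta).$$
When $Y^n=Z^n$, these imply $\sigma(T)\le\sigma(P)+4\eta$. Therefore $\beta\le4\gamma$.

*2) Two components, $\delta=0$:* Take $m=1$. Let $\{J=1\}$ be an event of probability exactly $1-\gamma$ on which $|G(X^n)|\le\rho$, where $\rho$ does not depend on $n$. We argue conditionally on $J=1$.

The sequence $F(Y^n)$ is tight and $\Pr\{Y^n\ne Z^n\}\to0$, so $F(Z^n)$ is tight. So is $G(V^n)$, because $F(Z^n)-G(V^n)$ has bounded second moment. Consider any subsequence along which $(G(V^n),T)$ and $G(X^n)$ converge in distribution, to $(G',T')$ and $G^*$ respectively.

Let $\sigma_l$ be the contribution of the $l$-th coordinate of $f$ to $\sigma$. Given the input, the noise is a normalized sum of bounded independent terms. The central limit theorem therefore applies uniformly over input words. It shows that
$$G_l'+\sqrt{\sigma_l(T')}\,\zeta\qquad\text{and}\qquad G_l^*+\sqrt{\sigma_l(P)}\,\zeta$$
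have the same distribution, where $\zeta$ is an independent standard Gaussian variable. Take expectations of $\cosh(v\,\cdot)$ for $v>0$. Since $\cosh\ge1$ and $|G_l^*|\le\rho$,
$$\mathbb E\bigl[e^{v^2\sigma_l(T')/2}\bigr]\le e^{v\rho+v^2\sigma_l(P)/2}.$$
Letting $v\to\infty$ gives $\sigma_l(T')\le\sigma_l(P)$ almost surely for every $l$. Hence $\sigma(T')\le\sigma(P)$, and $\beta\le\Pr\{J=2\}=\gamma$. □

The statistic needs two ingredients. The first is a random set of output words, analyzed in the manner of the coloring lemma of [11].

**Lemma 4.** Fix $P$ and $\gamma\in(0,1)$. Call $\boldsymbol x\in\mathcal X^b$ *noisy* if $h(\boldsymbol x)\ge b(\mathbb E_P[h]+\gamma)$. For all large $b$, there is $\psi:\mathcal Y^b\to[0,\infty)$ such that $w=W^b\psi$ satisfies
$$w(\boldsymbol x)\ge1\ \text{ for every noisy }\boldsymbol x,\qquad\mathbb E_{P^b}[\min\{w,1\}]\le\gamma.$$

(*Proof*) Put $h_0=\mathbb E_P[h]$ and $p=e^{-b(h_0+\gamma/2)}$. Include each word of $\mathcal Y^b$ in a set $\mathcal C$ independently with probability $p$, and let $\psi=(4/p)\mathbf 1_{\mathcal C}$.

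Let $\boldsymbol x$ be noisy and $b$ large. By Chebyshev's inequality, the words with $W^b(\boldsymbol y|\boldsymbol x)\le e^{-b(h_0+3\gamma/4)}$ carry at least half the conditional probability. Their mass in $\mathcal C$, multiplied by $e^{b(h_0+3\gamma/4)}$, is a sum of independent $[0,1]$-valued variables with mean at least $\frac12e^{b\gamma/4}$. The Chernoff bound gives
$$\Pr\{w(\boldsymbol x)<1\}\le\exp(-e^{b\gamma/4}/16).$$
By the union bound, the first property holds with probability tending to one.

For any $\boldsymbol x$, let $\mathcal T_{\boldsymbol x}=\{\boldsymbol y:W^b(\boldsymbol y|\boldsymbol x)\ge e^{-b(h_0+\gamma/4)}\}$. Then
$$\min\{w(\boldsymbol x),1\}\le\mathbf 1\{\mathcal C\cap\mathcal T_{\boldsymbol x}\ne\emptyset\}+\frac4p\,W^b(\mathcal C\setminus\mathcal T_{\boldsymbol x}\mid\boldsymbol x).$$
The expectation over $\mathcal C$ is at most $e^{-b\gamma/4}+4W^b(\mathcal T_{\boldsymbol x}^c|\boldsymbol x)$. Its average under $P^b$ tends to zero by the law of large numbers. By Markov's inequality, the second property also holds with probability tending to one. □

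The second ingredient is a pair of inputs that have the same output and the same minimal variance, but are separated when the statistic is perturbed.

**Lemma 5.** If $\mathcal Q$ is not a simplex, there are $Q_0\in\mathcal Q$ and $f_0,g:\mathcal Y\to\mathbb R^{|\mathcal Y|}$ such that $\mathbb E_P\langle Wf_0,Wg\rangle$ is not constant over $P\in\mathcal F(Q_0,f_0)$.

(*Proof*) Regard each $W_x$ as a column vector, and put $M(P)=\sum_xP(x)W_xW_x^{\mathsf T}$. If $F$ and $G$ are the matrices with columns $f_0(y)$ and $g(y)$, then
$$\mathbb E_P\langle Wf_0,Wg\rangle=\operatorname{tr}(F^{\mathsf T}GM(P)).$$

Suppose the claim fails. Take $F$ invertible and $G$ arbitrary. It follows that, for every $Q$ and every positive definite $B=F^{\mathsf T}F$, the functional $\operatorname{tr}(B\,\cdot)$ has a unique maximizer on the polytope $M(\mathcal F(Q))$. A unique maximizer on a polytope is locally constant in $B$, and the positive definite cone is connected. So the maximizer is one matrix $M_Q$, independent of $B$. Letting $B\to uu^{\mathsf T}$, we obtain
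$$u^{\mathsf T}M_Qu\ge\mathbb E_P[(Wu)^2]\qquad\text{for all }u\text{ and all }P\in\mathcal F(Q).\tag{14}$$

Take $Q$ in the relative interior of $\mathcal Q$, and a vertex $P$ of $\mathcal F(Q)$ maximizing $\operatorname{tr}M$. The rows in its support are linearly independent. Their convex hull is thus a simplex $\mathcal S$ with $Q\in\mathcal S\ne\mathcal Q$.

Every $P'$ supported within the support of $P$ maximizes $\operatorname{tr}M$ on $\mathcal F(P'W)$. Otherwise, a better $P''$ would make $P+\tau(P''-P')$ an improvement on $P$ for small $\tau>0$. Hence $M(P')=M_{P'W}$.

Move along a segment from $Q$ to a point of $\mathcal Q\setminus\mathcal S$, and let $Q'$ be the last point in $\mathcal S$. Write $Q'=P'W$ with $P'$ as above. Within the affine hull of $\mathcal Q$, the point $Q'$ is interior to $\mathcal Q$ but not to $\mathcal S$. A supporting hyperplane of $\mathcal S$ at $Q'$ gives a function $u$ such that $Wu$ vanishes on the support of $P'$ but not on all of $\mathcal X$. Then $u^{\mathsf T}M_{Q'}u=0$. However, $\mathcal F(Q')$ contains a distribution of full support, because $Q'$ is interior to $\mathcal Q$. This contradicts (14). □

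We now combine the ingredients. A few extra letters record whether $w>1$ on a long block, without changing the output distribution.

**Lemma 6.** For any $Q\in\mathcal Q$ and $\varepsilon>0$, there are an integer $N$, an output distribution $\tilde Q$ of $W^N$, and a vector function $f$ on $\mathcal Y^N$ such that
$$\Bigl|\frac1NI_\pm(\tilde Q)-I_\pm(Q)\Bigr|\le\varepsilon,\qquad\frac1NI_f(\tilde Q)\ge I_+(Q)-\varepsilon.$$

(*Proof*) If $\mathcal Q$ is a simplex, take $N=1$ and $\tilde Q=Q$, and let $f(y)$ be the $y$-th unit vector. Replacing a nonvertex row by its decomposition into vertices preserves the output. It strictly increases $\mathbb E|Wf|^2$ and does not increase $\mathbb E[h]$. The weights of the vertices are determined by $Q$, so $I_f(Q)=I_+(Q)$.

Otherwise, take $Q_0,f_0,g$ from Lemma 5, and put $\theta=\langle Wf_0,Wg\rangle$.

*(i) Two inputs carrying a bit.* Let $P_0$ maximize and $P_1$ minimize $\mathbb E_P[\theta]$ on $\mathcal F(Q_0,f_0)$. Scale $g$ so that the two values differ by one. Let $\mathcal X_0$ be the union of the supports of the members of $\mathcal F(Q_0,f_0)$. Being a face of $\mathcal F(Q_0)$, the set $\mathcal F(Q_0,f_0)$ consists of all members of $\mathcal F(Q_0)$ supported on $\mathcal X_0$.

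Linear programming duality on $\mathcal X_0$ gives $a_0,a_1:\mathcal Y\to\mathbb R$ with
$$Wa_1\le\theta\le Wa_0\ \text{ on }\mathcal X_0,\qquad\mathbb E_{Q_0}[a_j]=\mathbb E_{P_j}[\theta]\quad(j=0,1).$$
Put $\theta_0=\theta-Wa_1$ and $\theta_1=Wa_0-\theta$. Both are nonnegative on $\mathcal X_0$, and
$$\mathbb E_{P_j}[\theta_k]=\mathbf 1\{j=k\},\qquad\theta_0+\theta_1=W(a_0-a_1),\qquad\mathbb E_{Q_0}[a_0-a_1]=1.\tag{15}$$

*(ii) The statistic.* Fix $\gamma\in(0,1)$ and a positive integer $r\ge\gamma^{-2}\operatorname{Var}_{Q_0}(a_0-a_1)$. Let $P$ attain $I_+(Q)$, and take $b,\psi,w$ from Lemma 4. Set $N=r+b$ and $\tilde Q=Q_0^r\times Q^b$. Write inputs as $(\boldsymbol s,\boldsymbol x)\in\mathcal X^r\times\mathcal X^b$ and outputs as $(\boldsymbol z,\boldsymbol y)$. For $\tau>0$, define
$$f(\boldsymbol z,\boldsymbol y)=\Bigl(f_0(z_j)+\tau\,(1-\psi(\boldsymbol y))\,g(z_j)\Bigr)_{j=1}^r.$$
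Because the channel is memoryless, $|W^Nf|^2=\Phi_0+2\tau r\Phi_1+\tau^2\Phi_2$, where $\Phi_2$ does not depend on $\tau$ and
$$\Phi_0=\sum_j|Wf_0(s_j)|^2,\qquad\Phi_1=\frac{1-w(\boldsymbol x)}r\sum_j\theta(s_j).$$
The polytope $\mathcal F(\tilde Q)$ has finitely many vertices. We can therefore fix $\tau$ so small that every member of $\mathcal F(\tilde Q,f)$ maximizes $\mathbb E[\Phi_0]$ on $\mathcal F(\tilde Q)$ and, subject to this, maximizes $\mathbb E[\Phi_1]$.

The mean of $\Phi_0$ is maximal exactly when the marginal of every $s_j$ lies in $\mathcal F(Q_0,f_0)$. To interpret the second maximization, define
$$\Lambda=\frac1r\sum_j\bigl(\theta_0(s_j)\,w(\boldsymbol x)+\theta_1(s_j)\bigr).$$
Then
$$\Lambda+\Phi_1=\frac1r\sum_j\bigl(Wa_0(s_j)-w(\boldsymbol x)\,Wa_1(s_j)\bigr).$$
The right-hand side is the conditional mean of a function of the output, so its expectation is constant on $\mathcal F(\tilde Q)$. Maximizing $\mathbb E[\Phi_1]$ is thus the same as minimizing $\mathbb E[\Lambda]$.

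*(iii) A comparison input.* Draw $\boldsymbol x$ from $P^b$. Then draw $s_1,\dots,s_r$ independently from $P_0$ if $w(\boldsymbol x)\le1$, and from $P_1$ otherwise. Since $P_0W=P_1W=Q_0$, the output distribution is exactly $\tilde Q$. This input maximizes $\mathbb E[\Phi_0]$, and by (15) it has
$$\mathbb E[\Lambda]=\mathbb E_{P^b}[\min\{w,1\}]\le\gamma.$$
Consequently, under every $\nu\in\mathcal F(\tilde Q,f)$, all $s_j$ lie in $\mathcal X_0$ almost surely and $\mathbb E_\nu[\Lambda]\le\gamma$.

*(iv) The mutual information of $\nu$.* Put $\Lambda_0=\frac1r\sum_j(\theta_0+\theta_1)(s_j)$. By (15), this is the conditional mean of $\frac1r\sum_j(a_0-a_1)(z_j)$ given the input. The $z_j$ are i.i.d. with distribution $Q_0$, so the choice of $r$ gives $\mathbb E_\nu|\Lambda_0-1|\le\gamma$.

Almost surely $\Lambda\ge0$, and $\Lambda\ge\Lambda_0$ whenever $\boldsymbol x$ is noisy. Hence
$$\nu\{\boldsymbol x\text{ is noisy}\}\le\mathbb E_\nu[\Lambda]+\mathbb E_\nu|\Lambda_0-1|\le2\gamma.$$
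Keeping only the last $b$ input and output letters, we obtain
$$I(\nu)\ge bH(Q)-\mathbb E_\nu[h(\boldsymbol x)]\ge b\bigl(I_+(Q)-\gamma-2\gamma\ln|\mathcal Y|\bigr).$$
By (2), we also have $I_\pm(\tilde Q)=rI_\pm(Q_0)+bI_\pm(Q)$. Since $r$ does not depend on $b$, the lemma follows by taking $\gamma$ small and then $b$ large. □

We can now complete the direct part. A mixed source for $W^N$ yields one for $W$ by appending fewer than $N$ fixed letters when $N$ does not divide $n$. Approximating inputs can be padded or truncated accordingly without increasing their entropies or distances. By (1), both resolvabilities are simply divided by $N$.

Apply Lemma 3 and (11) to $W^N$, with $\tilde Q$ and $f$ from Lemma 6. As $\varepsilon\downarrow0$, the resulting pairs of resolvabilities converge to
$$(1-\delta)\bigl(I_-(Q),I_+(Q)\bigr).$$
The mixtures can be taken finite with equal weights or, when $\delta=0$, with two components.

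The same conclusion applies to every extension $W^b$ in place of $W$. The closure in Theorem 2 therefore contains $(1-\delta)\mathcal R_0$, where
$$\mathcal R_0=\operatorname{cl}\Bigl\{\tfrac1b\bigl(I_-(Q),I_+(Q)\bigr):\ b\ge1,\ Q\text{ an output distribution of }W^b\Bigr\}.$$
By (2), $\mathcal R_0$ is convex. Taking a vertex of $\mathcal Q$ shows that it contains $(0,0)$.

It also contains $(C,C)$. To see this, apply Lemma 4 to a capacity-achieving $P$. The set $\{w\le\sqrt\gamma\}$ has $P^b$-probability at least $1-\sqrt\gamma$. Condition $P^b$ on this set, and let $Q_b$ be the resulting output distribution. The entropy bound for a mixture of two distributions gives
$$H(Q_b)\ge bH(PW)-b\sqrt\gamma\ln|\mathcal Y|-\ln2.$$
Every input in $\mathcal F(Q_b)$ has $\mathbb E[w]=\mathbb E_{Q_b}[\psi]\le\sqrt\gamma$, so it is noisy with probability at most $\sqrt\gamma$. Thus
$$b\bigl(C-\gamma-2\sqrt\gamma\ln|\mathcal Y|\bigr)-\ln2\le I_-(Q_b)\le I_+(Q_b)\le bC.$$
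Letting $b\to\infty$ and then $\gamma\downarrow0$ proves the claim.

Finally, let $P',P\in\mathcal F(Q)$ with $I(P')\le I(P)$. The pair $(I(P'),I(P))$ lies in the triangle with vertices
$$(I_-(Q),I_-(Q)),\qquad(I_-(Q),I_+(Q)),\qquad(I_+(Q),I_+(Q)).$$
All three belong to $\mathcal R_0$. Hence $\mathcal R(W)\subset\mathcal R_0$, and Theorem 2 follows. □
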